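# On critical powers of the minimum contrast method for multivariate spatial point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimum contrast (MC) method fits a point process model by matching the $c$-th powers of the theoretical and empirical $K$-functions up to a range $R$. Its large sample theory keeps $R$ fixed, whereas in practice $R$ is a fraction of the side of the window. This article derives the limiting behavior of the multivariate MC estimator under the second convention. In the plane, the two customary powers $1/4$ and $1/2$ turn out to be critical. The usual rate holds for $c<1/4$ and is lost for $c>1/4$. For $c\ge 1/2$ the estimator is inconsistent, and we identify its random limit. Beyond a third threshold, $c=3/8$, the coverage of the sandwich confidence ellipsoid generically tends to zero. We find the critical powers in every dimension, and show that distance-adapted intensity estimators restore the usual planar rate for all $c<1/2$. The results are applied to bivariate log-Gaussian Cox, Thomas and determinantal processes.

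## 1 Introduction

Multi-type point patterns are recorded in ecology, epidemiology and the social sciences. The Cox and cluster models used to describe them rarely have a tractable likelihood, but their second-order structure is often explicit. The minimum contrast (MC) method, which fits a model through Ripley's $K$-function, has therefore become a standard tool.

For a univariate stationary process, the MC estimator minimizes
$$\int_{r_0}^R\{K(h;\theta)^c-\widehat K(h)^c\}^2\,dh \tag{1.1}$$
over $\theta\in\Theta$. The user chooses the power $c$ and the range $R$. Following Diggle (2003), it is customary to take $c=1/4$ for clustered patterns, $c=1/2$ for regular patterns, and $R$ about a quarter of the side of the window. Large sample theory was developed by Heinrich (1992), Guan and Sherman (2007), Waagepetersen and Guan (2009), and Biscio and Lavancier (2017). Zhu et al. (2022) extended the method and its theory to $m$-variate processes. They also used the asymptotic covariance matrix to construct confidence ellipsoids and to select $(c,R)$.

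All of these theorems hold $R$ fixed while the window grows, so they do not describe the estimator that is usually computed. For example, Zhu et al. (2022) simulate windows of side 10, 20 and 30 with $R$ equal to 0.15 times the side. They also search over $c\in\{0.1,\dots,0.5\}$ and ranges up to 0.35 times the side. This raises the question studied here: *for which powers does the MC method work when the range is proportional to the side of the window?*

We have not found this question in the literature. The nearest results concern $\widehat K$ itself. Biscio and Svane (2022) and Svane et al. (2023) prove functional limit theorems on fixed ranges. Heinrich (2018) treats distances that diverge more slowly than the window. Ripley (1988), Stein (1993) and Stein et al. (2000) isolate the linear component of an edge-corrected pair count and study its variance. That decomposition is our starting point.

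A rough calculation indicates the answer. In the plane, two model $K$-functions differ by about a constant at large $h$, so their $c$-th powers differ by order $h^{2c-2}$. In a window $D_n$ of side $n$, the estimator $\widehat K(h)$ has relative error of order $1/n$ when $h$ is comparable to $n$. Such distances therefore contribute a cross term of order $n^{4c-2}$ to (1.1). This term matches the usual sampling error at $c=1/4$, and matches the contrast itself at $c=1/2$.

We make three contributions. First, we determine the limiting behavior of the MC estimator in all of these regimes and in every dimension, including at the critical powers. Second, we find the power at which the sandwich confidence ellipsoid breaks down. Third, we show that a known modification of the intensity estimator enlarges the set of usable powers. Under nondegeneracy conditions, the planar results for the unmodified estimator are as follows.

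| Power | Order of $\widehat\theta_n-\theta_0$ | Limit |
|---|---|---|
| $c<1/4$ | $\lvert D_n\rvert^{-1/2}$ | normal, as fixed-range theory predicts |
| $c=1/4$, estimated intensities | $\lvert D_n\rvert^{-1/2}$ | normal, with an extra window-dependent covariance |
| $c=1/4$, known intensities | $\lvert D_n\rvert^{-1/2}\log\lvert D_n\rvert$ | normal, of rank at most $m$ |
| $1/4<c<1/2$ | $\lvert D_n\rvert^{2c-1}$ | normal, of rank at most $m$ |
| $c=1/2$ | $1$ | minimizer of a randomly tilted contrast |
| $1/2<c\le1$ | $1$ | a randomly chosen extreme model |

Section 2 fixes notation, and Section 3 defines the estimators. Section 4 states their sampling properties. Section 5 treats confidence regions and the choice of control parameters. Section 6 gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2 Cumulant measures of multivariate point processes

Let $X=(X_1,\dots,X_m)$ be a stationary point process on $\mathbb R^d$ whose superposition is simple. Write $N_i$ for the counting measure of $X_i$, $\lambda_i>0$ for its intensity, and $g_{ij}$ for the marginal and cross pair correlation functions. With $v$ the volume of the unit ball, put
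$$K_{ij}(h)=\int_{\|z\|\le h}g_{ij}(z)\,dz,\qquad Q_{ij}=\lambda_i\lambda_jK_{ij},\qquad \kappa_{ij}=\lim_{h\to\infty}\{K_{ij}(h)-vh^d\}.$$
These quantities are symmetric in $(i,j)$. The number $\kappa_{ij}=\int(g_{ij}-1)$ measures the total attraction between types $i$ and $j$.

The process is *Brillinger mixing* if its reduced joint factorial cumulant densities of all orders $k\ge2$ exist and are integrable. The ordinary joint cumulant measure $\mathcal C_{i_1\cdots i_k}$ of $N_{i_1},\dots,N_{i_k}$ is a finite sum of factorial cumulant measures placed on diagonals. Brillinger mixing therefore gives
$$|\mathcal C_{i_1\cdots i_k}|(E\times\mathbb R^{d(k-1)})\le C_k|E|\quad\text{for Borel sets }E. \tag{2.1}$$

Let $D$ be a convex body of unit volume with inradius $r_D$. We observe $X$ in $D_n=nD$. We write $D_{\ominus t}$ for the set of points of $D$ at distance more than $t$ from $\partial D$, $\mathbb B(u,t)$ for a ball, and $\|\cdot\|_D$ for the norm of $L^2(D)$. For $\varphi\in L^2(D)$, define the vector $W_n(\varphi)$ by
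$$W_{n,i}(\varphi)=\frac{1}{\lambda_in^{d/2}}\int_{D_n}\varphi(x/n)\,\{N_i(dx)-\lambda_i\,dx\}.$$
By (2.1) and the Cauchy–Schwarz inequality,
$$\mathbb E\|W_n(\varphi)\|^2\le C\|\varphi\|_D^2. \tag{2.2}$$
Its limiting covariance matrix is $\|\varphi\|_D^2\Gamma$, where $\Gamma=\operatorname{Diag}(\lambda_1^{-1},\dots,\lambda_m^{-1})+[\kappa_{ij}]$.

## 3 Minimum contrast with a growing range

### 3.1 Estimators of the marginal and cross $K$-functions

Fix $\rho\in(0,r_D)$. For $u,u'\in D$ with $\|u-u'\|\le t\le\rho$, let $b_t(u,u')$ be one of the following edge-correction factors.

- Translation correction: $1/|D\cap(D+u-u')|$.
- Minus sampling: $\mathbf 1\{u\in D_{\ominus t}\}/|D_{\ominus t}|$.
- Ripley's correction, used only for isotropic $X$: the reciprocal of the fraction of the sphere $\partial\mathbb B(u,\|u-u'\|)$ that lies in $D$.

For $h\le\rho n$, an unbiased estimator of $Q_{ij}(h)$ is
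$$\widehat Q_{ij}(h)=n^{-d}\sum_{x\in X_i\cap D_n}\ \sum_{y\in X_j\cap D_n}b_{h/n}(x/n,y/n)\,\mathbf 1\{0<\|x-y\|\le h\}.$$
The total weight given to a location, as the first or the second point of a pair, is described by
$$\psi^{(1)}_t(u)=\frac1{vt^d}\int_{D\cap\mathbb B(u,t)}b_t(u,u')\,du',\qquad \psi^{(2)}_t(u)=\frac1{vt^d}\int_{D\cap\mathbb B(u,t)}b_t(u',u)\,du'.$$
Unbiasedness for a Poisson process shows that both functions integrate to one over $D$. Let $\psi_t$ be their average.

We consider $\widehat K_{ij}(h)=\widehat Q_{ij}(h)/\{\widehat\lambda_i^{(1)}(h)\widehat\lambda_j^{(2)}(h)\}$ in three versions.

- **(Q)** Known intensities: $\widehat\lambda^{(k)}_i(h)=\lambda_i$.
- **(K)** The usual estimator: $\widehat\lambda^{(k)}_i(h)=N_i(D_n)/n^d$.
- **(A)** Adapted intensities: $\widehat\lambda^{(k)}_i(h)=n^{-d}\sum_{x\in X_i\cap D_n}\psi^{(k)}_{h/n}(x/n)$.

Version (A) is a multivariate form of an estimator in Stein et al. (2000), who credit the idea to Picka. See also Hamilton (1993) and Stoyan and Stoyan (2000).

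### 3.2 The discrepancy measure

Let $K_{ij}(\cdot;\theta)$, $\theta\in\Theta\subset\mathbb R^p$, be a model with true value $\theta_0$. Fix a power $c\in(0,1]$, a lower limit $r_0\in[0,1]$, and constants $\omega_{ij}=\omega_{ji}>0$. Put
$$f_{ij}(h;\theta)=K_{ij}(h;\theta)^c,\qquad \langle a,a'\rangle_R=\sum_{i,j}\omega_{ij}\int_{r_0}^Ra_{ij}(h)a'_{ij}(h)\,dh.$$
We omit the subscript when $R=\infty$. The MC estimator $\widehat\theta_n$ is any measurable minimizer of
$$U_n(\theta)=\langle f(\theta)-\widehat K^c,\ f(\theta)-\widehat K^c\rangle_{R_n},\qquad R_n=\rho n, \tag{3.1}$$
where powers are taken entrywise. It is defined arbitrarily when (3.1) is undefined or infinite. Version (Q) with $\omega_{ij}=(\lambda_i\lambda_j)^{2c}$ and $r_0=0$ is the estimator in the simulations of Zhu et al. (2022). Version (K) with $m=1$ is (1.1).

Fixed-range theory rests on the linearized relative error and the linearized score,
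$$\eta_{ij}(h)=\frac{\widehat Q_{ij}(h)}{Q_{ij}(h)}-\frac{\widehat\lambda^{(1)}_i(h)}{\lambda_i}-\frac{\widehat\lambda^{(2)}_j(h)}{\lambda_j}+1,\qquad V_{n,R}=c\,n^{d/2}\langle\nabla f(\theta_0),f(\theta_0)\eta\rangle_R.$$
Here $\nabla$ is the gradient in $\theta$, and the product $f\eta$ is entrywise. That theory gives the asymptotic covariance matrix $B_R(\theta_0)^{-1}S_RB_R(\theta_0)^{-1}$, where
$$B_R(\theta)=\langle\nabla f(\theta),\nabla f(\theta)^\top\rangle_R,\qquad S_R=\lim_{n\to\infty}\operatorname{Var}V_{n,R}.$$

## 4 Sampling properties of the minimum contrast estimator

The results are governed by the exponent
$$s=2dc-d+1,$$
which equals $4c-1$ in the plane.

### 4.1 Assumptions

The first assumption concerns the process.

**Assumption 4.1.**

(i) $X$ is Brillinger mixing.

(ii) If $r_0=0$, the joint intensities $\lambda_{ij}$ and $\lambda_{ijk}$ of orders two and three are bounded, and for all types $i,j,k,l$,
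$$\sup_{x,y}\int|\lambda_{ijkl}(0,x,z,z+y)-\lambda_{ij}(0,x)\lambda_{kl}(0,y)|\,dz<\infty.$$

The second concerns the model.

**Assumption 4.2.**

(i) $\Theta$ is compact and convex, and $\theta_0$ is an interior point. For $\theta\ne\theta_0$, the matrices $K(h;\theta)$ and $K(h;\theta_0)$ differ on a set of $h>r_0$ of positive measure.

(ii) The functions $K_{ij}(h;\cdot)$ and $\kappa_{ij}(\cdot)$ are twice continuously differentiable. Uniformly in $\theta$ and $h>r_0$, we have $K_{ij}(h;\theta)\ge h^d/C$ and, for $k=0,1,2$,
$$\|\nabla^kK_{ij}(h;\theta)\|\le Ch^d\quad(h\le1),\qquad \|\nabla^k\{K_{ij}(h;\theta)-vh^d-\kappa_{ij}(\theta)\}\|\le Ch^{-d/2}\quad(h\ge1).$$

(iii) If $r_0=0$, then $c>(d-2)/(4d)$.

(iv) If $s<d$, the matrix $B=B_\infty(\theta_0)$, which is then finite, is invertible.

Condition (iii) only controls the integral near $h=0$. It is automatic for $d\le2$.

### 4.2 Asymptotic results

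Large distances act on the estimator through the weighted row sums of the matrix $[\kappa_{ij}(\theta)]$. Define
$$\mu_i(\theta)=2c^2v^{2c-1}\sum_j\omega_{ij}\kappa_{ij}(\theta),\qquad M(\theta)=(\nabla\mu_1(\theta),\dots,\nabla\mu_m(\theta)),\qquad M=M(\theta_0).$$
The window and the edge correction enter through
$$\Phi=\int_0^\rho t^{s-1}\phi_t\,dt,\qquad \phi_t=\begin{cases}\psi_t&\text{in version (Q)},\\ \psi_t-1&\text{in version (K)},\\ 0&\text{in version (A)}.\end{cases}$$
Lemma D.1 shows that $0<\|\Phi\|_D<\infty$ in version (Q) when $s>0$, and in version (K) when $s\ge0$. This holds for every $D$, every $\rho$ and all three edge corrections.

The first theorem covers the consistent regimes.

**Theorem 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold, and put $\Upsilon=B^{-1}M\Gamma M^\top B^{-1}$. Wherever it appears below, $S=\lim_{R\to\infty}S_R$ exists.*

*(i) Let $s<0$ in version (Q) or (K), or let $s<d/2$ in version (A). Then*
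$$n^{d/2}(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,B^{-1}SB^{-1}).$$
*The same holds for any sequence $R_n\to\infty$ with $R_n\le\rho n$.*

*(ii) Let $s=0$. In version (K),*
$$n^{d/2}(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\ B^{-1}SB^{-1}+\|\Phi\|_D^2\Upsilon).$$
*In version (Q), $(n^{d/2}/\log n)(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\Upsilon)$.*

*(iii) Let $0<s<d/2$. In versions (Q) and (K),*
$$n^{d/2-s}(\widehat\theta_n-\theta_0)\xrightarrow{\mathcal D}\mathcal N(0,\|\Phi\|_D^2\Upsilon).$$

*(iv) In version (A), $\widehat\theta_n-\theta_0$ is $O_p(n^{-d/2}\log n)$ if $s=d/2$, and $O_p(n^{s-d})$ if $d/2<s<d$.*

*Proof.* See Appendix C.1. □

The second theorem describes the remaining powers. Let
$$\bar U_R(\theta)=\langle f(\theta)-f(\theta_0),f(\theta)-f(\theta_0)\rangle_R$$
be the noiseless contrast, and let $\bar U=\bar U_\infty$. For $z\in\mathbb R^m$, define
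$$\mathcal U_z(\theta)=\begin{cases}\bar U(\theta)-2z^\top\mu(\theta),& s=d/2,\\ -2z^\top\mu(\theta),& s>d/2.\end{cases}$$

**Theorem 4.2.** *Suppose that Assumptions 4.1 and 4.2 hold and that $s\ge d/2$. Consider version (Q) or (K), and let $Z\sim\mathcal N(0,\|\Phi\|_D^2\Gamma)$.*

*(i) Every subsequential limit in distribution of $\widehat\theta_n$ is the law of a random minimizer $\theta^*$ of $\mathcal U_Z$ over $\Theta$. If $M\Gamma M^\top\neq0$, then $P(\theta^*=\theta_0)=0$.*

*(ii) If $\Gamma$ is nonsingular, then almost surely all minimizers of $\mathcal U_Z$ give the same value $\mu^*(Z)$ of $\mu$, and $\mu(\widehat\theta_n)\xrightarrow{\mathcal D}\mu^*(Z)$. This limit is nondegenerate unless $\mu$ is constant.*

*(iii) If $m=1$, $\Gamma>0$ and $s>d/2$, then $\kappa_{11}(\widehat\theta_n)$ converges in distribution to a variable equal to $\max_\Theta\kappa_{11}$ or $\min_\Theta\kappa_{11}$, with probability $1/2$ each.*

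*Proof.* See Appendix C.2. □

Part (iii) says that the method ends up choosing the most clustered or the least clustered model by a fair coin toss, whatever the true parameter is. Together, the two theorems give exact thresholds.

**Corollary 4.1.** *Suppose that Assumptions 4.1 and 4.2 hold and that $M\Gamma M^\top\ne0$. In versions (Q) and (K), the estimator is consistent if and only if $c<(3d-2)/(4d)$. It is $|D_n|^{1/2}$-consistent if and only if $c<(d-1)/(2d)$ in version (Q), and if and only if $c\le(d-1)/(2d)$ in version (K).*

**Remark 4.1.** The proof shows that, in version (K), the fixed-range covariance matrix has a finite limit as $R\to\infty$ for every $s<d/2$. Fixed-range theory thus gives no warning of parts (ii) and (iii) of Theorem 4.1. The limits in $R$ and $n$ do not commute.

## 5 Practical considerations

### 5.1 Confidence regions

Consider version (Q) with $s<d/2$. Let $S_n(\theta)$ be the covariance matrix of $V_{n,R_n}$ when $\theta$ is the true parameter, and let
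$$\Sigma_n(\theta)=B_{R_n}(\theta)^{-1}S_n(\theta)B_{R_n}(\theta)^{-1}.$$
Zhu et al. (2022) approximate $\Sigma_n(\widehat\theta_n)$ by simulating from the fitted model. Apart from Monte Carlo error, their asymptotic confidence ellipsoid covers $\theta_0$ when
$$T_n=n^d(\widehat\theta_n-\theta_0)^\top\Sigma_n(\widehat\theta_n)^{-1}(\widehat\theta_n-\theta_0)$$
is below a quantile of $\chi^2_p$.

Since $S_n$ is computed for the actual window, it adapts to the slower rate in Theorem 4.1(iii). However, the ellipsoid then has $m$ long axes and $p-m$ short ones. The square of the error along a long axis can exceed the length of a short one.

To make this precise, let $P$ be the orthogonal projection onto the orthogonal complement of the range of $M$. Let $a_n$ equal $1$, $\log n$ or $n^s$ according as $s<0$, $s=0$ or $s>0$, and put $\Lambda_n=a_n^{-1}(I-P)+P$. Define the quadratic map
$$q(z)=\tfrac12\langle\nabla f(\theta_0),\ u^\top\nabla^2f(\theta_0)\,u\rangle,\qquad u=B^{-1}Mz.$$
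It measures parameter-effects curvature in the sense of Bates and Watts (1980).

**Assumption 5.1.**

(i) For $\theta$ near $\theta_0$, the model specifies a stationary process with intensities $\lambda_i$ and $K$-functions $K(\cdot;\theta)$, isotropic if Ripley's correction is used. The bounds of Assumption 4.1 for orders up to four hold uniformly in $\theta$. The reduced factorial cumulant densities of these orders are continuous in $L^1$ at $\theta_0$.

(ii) $M$ has rank $m$, and the matrices $\Gamma$ and $\Omega=\lim_n\Lambda_nS_n(\theta_0)\Lambda_n$ are nonsingular.

The limit $\Omega$ exists by Appendix C.3. For Cox processes with positive pair correlation functions, both matrices are automatically nonsingular (Lemma D.2).

**Theorem 5.1.** *Suppose that Assumptions 4.1, 4.2 and 5.1 hold, and consider version (Q).*

*(i) If $s<d/4$, then $T_n\xrightarrow{\mathcal D}\chi_p^2$.*

*(ii) If $s=d/4$ and $Pq\not\equiv0$, then $T_n$ has a limit distribution whose mean exceeds $p$.*

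*(iii) If $d/4<s<d/2$ and $Pq\not\equiv0$, then $T_n\to\infty$ in probability. The coverage probability therefore tends to zero at every nominal level.*

*Proof.* See Appendix C.3. □

The threshold is $c=(5d-4)/(8d)$, which is $3/8$ in the plane.

**Remark 5.1.** When $p>m$, the condition $Pq\not\equiv0$ is generic in the following sense. A local reparametrization $\theta=\theta_0+\vartheta+\frac12\mathcal Q(\vartheta,\vartheta)$ leaves $B$, $M$ and $P$ unchanged and adds $\frac12B\mathcal Q(u,u)$ to $q(z)$. Hence $Pq\equiv0$ only for a proper affine subspace of the symmetric bilinear maps $\mathcal Q$. Section 6.2 verifies the condition in a standard parametrization.

### 5.2 Choice of the control parameters

In the plane, Theorem 4.1(i) justifies the choice of $c=0.2$ and $R$ equal to 0.15 times the side in Zhu et al. (2022). At proportional ranges, their other grid values $0.3$, $0.4$ and $0.5$ lead respectively to a slower rate, to a generically invalid ellipsoid, and to inconsistency.

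Their rule of minimizing the determinant of the covariance matrix gives some protection. Under Assumption 5.1, $\det\Sigma_n(\theta_0)$ is of order $a_n^{2m}$. Evaluated at $\theta_0$ and at proportional ranges, the rule therefore eventually prefers any $c<1/4$ to any $c\in[1/4,1/2)$.

Version (A) is a more direct remedy. In the plane it has the usual rate for every $c<1/2$, and it remains consistent for $c<3/4$.

## 6 Examples

All three examples are planar, and $\Theta$ is a compact box of positive parameter values.

### 6.1 The bivariate log-Gaussian Cox model

In the model of Zhu et al. (2022), with $r=\|z\|$,
$$\log g_{ii}(z)=\sigma_i^2e^{-r/\ell_i}+\sigma_3^2e^{-r/\ell_3}\quad(i=1,2),\qquad \log g_{12}(z)=\pm\sigma_3^2e^{-r/\ell_3}.$$
The normalized joint intensities are products of the $g_{ij}$ over pairs of points (Møller et al., 1998). The normalized factorial cumulant densities are therefore sums, over connected graphs, of products of the $g_{ij}-1$. Bounding the factors outside a spanning tree by a constant proves Assumption 4.1(i). Exponential decay also gives Assumptions 4.1(ii), 4.2(ii) and 5.1(i).

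The function $g_{12}$ determines $(\sigma_3,\ell_3)$, and $g_{ii}$ then determines $(\sigma_i,\ell_i)$. The same argument applied to derivatives shows that $B$ is invertible, because $e^{-r/\ell}$ and $re^{-r/\ell}$ are linearly independent. For $i=1,2$, the pair $(\sigma_i,\ell_i)$ enters $\mu$ only through $\mu_i$, with positive partial derivatives. Hence $M$ has rank two.

Corollary 4.1 therefore applies. For $1/4<c<1/2$, the six-dimensional error is asymptotically confined to a plane. For $c>1/2$, Theorem 4.2(i) shows that $(\widehat\sigma_1,\widehat\ell_1)$ converges in distribution to the lowest or the highest corner of its rectangle, with equal probabilities.

### 6.2 The Thomas process

Let $r_0=0$ and $K(h;\alpha,\sigma)=\pi h^2+\alpha^{-1}(1-e^{-h^2/4\sigma^2})$, where $\alpha$ is the parent intensity. The reduced factorial cumulant densities are Gaussian functions, and $\kappa_{11}=1/\alpha$. The assumptions are verified as in Section 6.1. We show that, for each $\sigma$ and each $c<1/2$, the condition $Pq\not\equiv0$ holds for all but isolated values of $\alpha$.

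Here $P$ projects onto the $\sigma$ coordinate. The vector $B^{-1}M$ is proportional to $u=(\alpha x,1)^\top$, where $x$ solves $\langle\partial_\sigma f,u^\top\nabla f\rangle=0$. This equation has a unique solution because $\partial_\alpha f$ and $\partial_\sigma f$ are both negative.

Put $H(h)=c(\pi h^2)^{c-1}(1-e^{-h^2/4\sigma^2})$, and denote derivatives in $\sigma$ by primes. As $\alpha\to\infty$, dominated convergence gives
$$\alpha^{k+1}\partial_\alpha^k\partial_\sigma^lf\to(-1)^kk!\,\partial_\sigma^lH\quad\text{in }L^2(0,\infty),\qquad 1\le k+l\le2.$$
Thus $x\to x_\infty=\langle H',H'\rangle/\langle H',H\rangle$, and
$$\alpha^2\langle\partial_\sigma f,u^\top\nabla^2f\,u\rangle\to\langle H',\,2x_\infty^2H-2x_\infty H'+H''\rangle=\langle H',H''\rangle .$$
By scaling, $\langle H',H'\rangle$ is a positive multiple of $\sigma^{4c-5}$. Its derivative $2\langle H',H''\rangle$ is therefore nonzero. The left side is real analytic in $\alpha>0$, so its zeros are isolated.

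### 6.3 The Gaussian determinantal process

Let $g_{11}(z)=1-e^{-2\|z\|^2/\sigma^2}$ with $\lambda_1\pi\sigma^2\le1$, and let $r_0>0$. This process is Brillinger mixing (Biscio and Lavancier, 2016), and Assumption 4.2 is immediate. We have $\kappa_{11}=-\pi\sigma^2/2$, so $M\ne0$ and $\Gamma\ge1/(2\lambda_1)$.

Consequently the standard choice of $c=1/2$, with $R$ a quarter of the side, is inconsistent. This is the choice in the simulations of Biscio and Lavancier (2017). Their theorems concern fixed $R$ and are not affected.

## 7 Concluding remarks and discussions

With a fixed range, the power in the MC method is a device for stabilizing variance. With a range proportional to the window, it determines the rate of convergence, the validity of confidence regions, and consistency itself. In the plane, Diggle's power $1/4$ is the largest for which the usual estimator retains the usual rate, and $1/2$ is the smallest for which it is inconsistent.

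Our results are asymptotic, and we have not measured these effects by simulation. In particular, we do not claim that curvature causes the undercoverage that Zhu et al. (2022) report at moderate window sizes, and we have not evaluated $Pq$ for their model. We have also not treated unequal powers or intensities fitted within the contrast. The rates in Theorem 4.1(iv) are upper bounds only.

## Appendix A. Expansion of the $K$-function estimators

Throughout the Appendix, Assumptions 4.1 and 4.2 are in force. Constants $C$ do not depend on $n$, $h$, $t$ or $\theta$. Model quantities written without $\theta$ are evaluated at $\theta_0$.

**Lemma A.1.** *Let $0<t\le\rho$ and $k\in\{1,2\}$.*

*(a) We have $|D\setminus D_{\ominus2t}|\le Ct$ and $b_t\le C$. If $u\in D_{\ominus t}$, then $|b_t(u,u')-1|\le Ct$.*

*(b) We have $\psi_t^{(k)}\le C$ on $D$ and $|\psi^{(k)}_t-1|\le Ct$ on $D_{\ominus2t}$. Hence $\|\psi^{(k)}_t-1\|_D\le Ct^{1/2}$.*

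*(c) We have $\psi^{(k)}_t\ge1/C$ on $D_{\ominus\rho}$.*

*Proof.* For any $t<r_D$, convexity shows that $D_{\ominus t}$ contains a copy of the interior of $D$ scaled by $1-t/r_D$. Also $D_{\ominus t}\subset D\cap(D+u-u')$. This gives the volume bound, and (a) for the first two corrections.

Ripley's factor equals one when $u\in D_{\ominus t}$. For any $u\in D$, a largest inscribed ball contains a ball of radius $(r_D-\rho)/2$ whose points are all at distance at least $\rho$ from $u$. The segments joining $u$ to the smaller ball lie in $D$ and fill a solid angle that is bounded below. Hence Ripley's factor is bounded.

Part (b) follows from (a). For (c), all three factors are at least one when their first argument lies in $D_{\ominus\rho}$. This convex set occupies a fraction bounded below of every ball of radius $t\le\rho$ centered in it. □

**Lemma A.2.** *Let $F$ be a Borel function with $|F(x,y)|\le\beta(x)\mathbf 1\{0<\|x-y\|\le h\}$, where $0\le\beta\le C$ has bounded support. Put $\bar N_i(dx)=N_i(dx)-\lambda_i\,dx$. Then the centered version of $\iint F\,dN_i\,dN_j$ equals*
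$$\lambda_j\iint F(x,y)\,dy\,\bar N_i(dx)+\lambda_i\iint F(x,y)\,dx\,\bar N_j(dy)+\mathcal R,$$
*where $\mathbb E\mathcal R^2\le C(1+h^d)\int\beta$. Its total variance is at most $C(1+h^{2d})\int\beta$.*

*Proof.* The remainder $\mathcal R$ is the centered version of $\iint F\,d\bar N_i\,d\bar N_j$. Its variance is the integral of $F(x,y)F(x',y')$ against
$$\mathcal C_{ii}(dx,dx')\mathcal C_{jj}(dy,dy')+\mathcal C_{ij}(dx,dy')\mathcal C_{ji}(dy,dx')+\mathcal C_{ijij}(dx,dy,dx',dy').$$
Bound $|F(x',y')|$ by a constant and apply (2.1). The first two terms contribute at most $C\iint|F|\le Ch^d\int\beta$, and the last at most $C\int\beta$. As in (2.2), each linear term has variance at most $Ch^d\iint|F|$. □

With $t=h/n$, define
$$G_{ij}(h)=n^{d/2}\{\widehat Q_{ij}(h)/Q_{ij}(h)-1\}-W_{n,i}(\psi_t^{(1)})-W_{n,j}(\psi_t^{(2)}).$$
We have $\widehat\lambda_i^{(k)}(h)/\lambda_i=1+n^{-d/2}W_{n,i}(\chi^{(k)}_t)$, where $\chi_t^{(k)}$ is $0$, $1$ or $\psi^{(k)}_t$ in version (Q), (K) or (A), respectively. Therefore
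$$n^{d/2}\eta_{ij}(h)=G_{ij}(h)+W_{n,i}(\psi^{(1)}_t-\chi^{(1)}_t)+W_{n,j}(\psi^{(2)}_t-\chi^{(2)}_t). \tag{A.1}$$

**Lemma A.3.** *For $r_0<h\le\rho n$, we have $\mathbb EG_{ij}(h)^2\le Ch^{-d}$. Moreover, there are events $E_n$ with $P(E_n)\to1$ on which*
$$\widehat K_{ij}(h)^c-f_{ij}(h)=cf_{ij}(h)\{\eta_{ij}(h)+\zeta_{ij}(h)\},$$
*where $\mathbb E[|\zeta_{ij}(h)|\mathbf 1_{E_n}]\le C\min\{1,n^{-d}(1+h^{-d})\}$.*

*Proof.* Apply Lemma A.2 to $n^d\widehat Q_{ij}(h)$ with $\beta=C\mathbf 1_{D_n}$. This gives
$$G_{ij}(h)=\Big(\frac{vh^d}{K_{ij}(h)}-1\Big)\{W_{n,i}(\psi_t^{(1)})+W_{n,j}(\psi_t^{(2)})\}+\frac{n^{-d/2}\mathcal R}{Q_{ij}(h)}.$$
For $h\ge1$, the two terms have second moments $O(h^{-2d})$ and $O(h^{-d})$. The same formula covers $r_0<h\le1$ when $r_0>0$.

If $r_0=0$ and $h\le1$, expand $\operatorname{Var}\widehat Q_{ij}(h)$ by Campbell's formula according to whether two pairs share two, one or no points. By Assumption 4.1(ii), the three contributions are at most $Cn^{-d}h^d$, $Cn^{-d}h^{2d}$ and $Cn^{-d}h^{2d}$. Since $Q_{ij}(h)\ge h^d/C$, the bound on $G$ follows from (2.2).

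Let $E_n$ be the event that each $N_i(nD_{\ominus\rho})$ is at least half its mean. Then $P(E_n)\to1$ by (2.2). Let $\delta=(\delta_0,\delta_1,\delta_2)$ be the relative errors of $\widehat Q_{ij}(h)$, $\widehat\lambda_i^{(1)}(h)$ and $\widehat\lambda_j^{(2)}(h)$. We have $1+\delta_0\ge0$. On $E_n$, Lemma A.1(c) gives $1+\delta_1\ge1/C$ and $1+\delta_2\ge1/C$ for all $h$.

On this domain, the function
$$\widehat K_{ij}^c/f_{ij}=(1+\delta_0)^c(1+\delta_1)^{-c}(1+\delta_2)^{-c}$$
is smooth near zero and at most $C(1+\|\delta\|)$. It therefore differs from its linearization $1+c\eta_{ij}$ by at most $C\min(\|\delta\|,\|\delta\|^2)$. Finally, $\mathbb E\|\delta\|\le C$ because the three estimators are nonnegative and unbiased, and $\mathbb E\|\delta\|^2\le Cn^{-d}(1+h^{-d})$ by the first part. □

## Appendix B. Expansion of the discrepancy measure

In this section $R_n$ is any sequence with $2\le R_n\le\rho n$. Expanding the square gives
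$$U_n(\theta)-U_n(\theta_0)=\bar U_{R_n}(\theta)-2L_n(\theta),\qquad L_n(\theta)=\langle\widehat K^c-f(\theta_0),f(\theta)-f(\theta_0)\rangle_{R_n}. \tag{B.1}$$
By Assumption 4.2(ii), for $k=1,2$,
$$\|\nabla^kf_{ij}(h;\theta)\|\le Ch^{dc}\min(1,h^{-d}), \tag{B.2}$$
$$\nabla^kf_{ij}(h;\theta)=c(vh^d)^{c-1}\{\nabla^k\kappa_{ij}(\theta)+O(h^{-d/2})\}\qquad(h\ge1). \tag{B.3}$$
Define
$$J_{ij}(h;\theta)=c\,\omega_{ij}f_{ij}(h;\theta_0)\nabla f_{ij}(h;\theta),\qquad \tilde J_i(h;\theta)=2\sum_jJ_{ij}(h;\theta)-\mathbf 1\{h\ge1\}h^{s-1}\nabla\mu_i(\theta).$$
Let $e(h)=h^{2dc}\min(1,h^{-d})$, which equals $h^{s-1}$ for $h\ge1$. Write $\|\cdot\|_{C^1}$ for the supremum over $\Theta$ of a function and its first derivatives. Then (B.2) and (B.3) give
$$\|J_{ij}(h;\cdot)\|_{C^1}\le Ce(h),\qquad\|\tilde J_i(h;\cdot)\|_{C^1}\le Ce(h)h^{-d/2}. \tag{B.4}$$
Put
$$\Phi_n=\int_1^{R_n}h^{s-1}\phi_{h/n}\,dh,\qquad \nu_n=\int_{r_0}^{R_n}e(h)h^{-d/2}\,dh,$$
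$$Y_n(\theta)=\int_{r_0}^{R_n}\Big\{\sum_{i,j}J_{ij}(h;\theta)G_{ij}(h)+\sum_i\tilde J_i(h;\theta)W_{n,i}(\phi_{h/n})\Big\}dh.$$
By Assumption 4.2(iii), $\nu_n$ is finite. It is $O(1)$, $O(\log n)$ or $O(n^{s-d/2})$ according as $s<d/2$, $s=d/2$ or $s>d/2$.

**Lemma B.1.** *We have $V_{n,R_n}=MW_n(\Phi_n)+Y_n(\theta_0)$. On $E_n$,*
$$n^{d/2}\nabla L_n(\theta)=M(\theta)W_n(\Phi_n)+Y_n(\theta)+\Delta_n(\theta),$$
*where $\|Y_n\|_{C^1}+\|\Delta_n\|_{C^1}=O_p(\nu_n)$. If $s<d/2$, then $\|\Delta_n\|_{C^1}=o_p(1)$.*

*Proof.* By Lemma A.3, $\nabla L_n=\sum_{i,j}\int J_{ij}(\eta_{ij}+\zeta_{ij})\,dh$. Insert (A.1). Because $J_{ij}=J_{ji}$, the terms involving $W_n$ sum to $2\sum_{i,j}J_{ij}W_{n,i}(\phi_{h/n})$. This proves both identities, with $\Delta_n=n^{d/2}\sum_{i,j}\int J_{ij}\zeta_{ij}\,dh$.

Lemma A.3, (2.2) and (B.4) give $\mathbb E\|Y_n\|_{C^1}\le C\nu_n$. For $h\le\rho n$,
$$n^{d/2}\min\{1,n^{-d}(1+h^{-d})\}\le Ch^{-d/2},$$
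and the left side tends to zero for each fixed $h$. Hence $\mathbb E[\|\Delta_n\|_{C^1}\mathbf 1_{E_n}]\le C\nu_n$. When $s<d/2$, this expectation tends to zero by dominated convergence. □

The next lemma uses the cumulant method of Jolivet (1981). By Lemma A.1, $\phi_t\to\phi_0$ in $L^2(D)$ as $t\to0$, where $\phi_0=1$ in version (Q) and $\phi_0=0$ otherwise.

**Lemma B.2.** *For $\varphi\in L^2(D)$, we have $W_n(\varphi)\xrightarrow{\mathcal D}W(\varphi)\sim\mathcal N(0,\|\varphi\|_D^2\Gamma)$.*

*Suppose also that $s<d/2$, and that either $R_n=R$ is fixed or $R_n\to R=\infty$. Then $(Y_n(\theta_0),W_n(\varphi))$ converges, in distribution and in covariance, to a centered normal vector $(Y^R,W(\varphi))$. Its covariance matrix is continuous at $R=\infty$. Its two components are independent if $\int_D\varphi=0$.*

*Proof.* By (2.2), we may take $\varphi$ bounded. Restrict the integral defining $Y_n(\theta_0)$ to $\mathcal I_T=[r_0,R]\cap[1/T,T]$. By Minkowski's inequality, the $L^2$ error is at most a constant times the integral of $e(h)h^{-d/2}$ over the omitted set. It tends to zero as $T\to\infty$, uniformly in $n$. It therefore suffices to treat fixed $T$. The same bound gives continuity at $R=\infty$.

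On $\mathcal I_T$, replace $\psi^{(k)}_t$ by $1$, $\phi_t$ by $\phi_0$, and $\widehat Q_{ij}(h)$ by the unbiased statistic
$$n^{-d}\sum_{x\in X_i\cap D_n}\sum_{y\in X_j}\mathbf 1\{0<\|x-y\|\le h\}.$$
The resulting $L^2$ error is $O(n^{-1/2})$. For the last replacement this follows from Lemma A.2, since Lemma A.1(a) provides a bound $\beta$ on the difference of the kernels with $\int\beta=O(n^{d-1})$.

We are left with linear combinations of centered statistics $n^{-d/2}\int\varphi'(x/n)\,\Xi(dx)$. Here $\varphi'\in\{\mathbf 1_D,\varphi\}$, and $\Xi(dx)$ is either $N_i(dx)$ or $N_i(dx)\int a(y-x)N_j(dy)$. The kernel $a$ is a coordinate of
$$\int_{\mathcal I_T}J_{ij}(h)Q_{ij}(h)^{-1}\mathbf 1\{0<\|z\|\le h\}\,dh, \tag{B.5}$$
so it is bounded and has bounded support.

Consider a joint cumulant of $k$ such integrals, before normalization. By the product formula (Brillinger, 1981, Theorem 2.3.2), it is a sum over those partitions of the integration variables that connect all $k$ integrals. Each term is an integral against the product of the cumulant measures of the blocks.

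Order the blocks so that the first contains a variable in $D_n$, and each later block contains a variable tied by a kernel $a$ to an earlier block. Integrating in reverse order and using (2.1) bounds the term by $Cn^d$. The normalized cumulants of order $k\ge3$ are thus $O(n^{d-kd/2})$ and tend to zero.

For $k=2$, the same argument shows that two such measures $\Xi$ have a reduced covariance measure $\gamma$ of finite total variation. The normalized covariance for test functions $\varphi'$ and $\varphi''$, extended by zero outside $D$, is
$$\int\gamma(dz)\int\varphi'(u)\varphi''(u+z/n)\,du\ \longrightarrow\ \gamma(\mathbb R^d)\int_D\varphi'\varphi''.$$
This proves joint normality and identifies the covariance of $W(\varphi)$. The cross covariance of $Y^R$ and $W(\varphi)$ is a multiple of $\int_D\varphi$, which gives the last assertion. □

## Appendix C. Proofs of Theorems 4.1, 4.2 and 5.1

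Write $Y=Y^\infty$. By Lemma A.1(b), the following limits hold in $L^2(D)$:
$$\begin{aligned}&\Phi_n\to\phi_0/|s| &&\text{if } s<0,\\ &\Phi_n/\log n\to1 &&\text{if } s=0,\text{ in version (Q)},\\ &n^{-s}\Phi_n=\int_{1/n}^\rho t^{s-1}\phi_t\,dt\to\Phi &&\text{if } s>0,\text{ or if } s=0\text{ in version (K)}.\end{aligned} \tag{C.1}$$
The first limit holds for any $R_n\to\infty$ with $R_n\le\rho n$. In version (A), $\Phi_n=0$. By (2.2), these limits may be substituted into $W_n$ with an error that vanishes in mean square.

### C.1 Proof of Theorem 4.1

In every case $s<d$. For $h\ge1$, the square of the bound in (B.2) is $Ch^{s-1-d}$, which is integrable. Hence $\bar U_{R_n}\to\bar U$ uniformly on $\Theta$, together with two derivatives. The limit vanishes only at $\theta_0$, and $\nabla^2\bar U(\theta_0)=2B$.

In every case we also have $n^{-d/2}(\|\Phi_n\|_D+\nu_n)\to0$. By Lemma B.1, $L_n$ and its first two derivatives tend to zero uniformly in probability. Equation (B.1) now gives consistency.

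With probability tending to one, $\widehat\theta_n$ is interior and satisfies
$$\tfrac12\nabla\bar U_{R_n}(\widehat\theta_n)=\nabla L_n(\widehat\theta_n). \tag{C.2}$$
Expanding both sides about $\theta_0$ yields
$$\{B+o_p(1)\}\,n^{d/2}(\widehat\theta_n-\theta_0)=MW_n(\Phi_n)+Y_n(\theta_0)+\Delta_n(\theta_0). \tag{C.3}$$

For fixed $R$ and $s<d/2$, Lemmas B.1 and B.2 show that $S_R$ is the covariance matrix of
$$Y^R+MW(\phi_0)\int_1^Rh^{s-1}dh.$$
Thus $S=\operatorname{Var}Y$ in versions (K) and (A). In version (Q) with $s<0$, we have $S=\operatorname{Var}\{Y+MW(1)/|s|\}$. Part (i) follows from (C.1) and (C.3).

For $s=0$ in version (K), the right side of (C.3) converges to $MW(\Phi)+Y$. Since $\int_D(\psi_t-1)=0$, we have $\int_D\Phi=0$, so the two terms are independent.

For $s=0$ in version (Q), and for $0<s<d/2$, divide (C.3) by $\log n$ and by $n^s$, respectively. Only the first term on the right survives. This proves (ii) and (iii).

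In version (A), the right side of (C.3) is $O_p(\nu_n)$, which proves (iv). □

### C.2 Proof of Theorem 4.2

Put $Z_n=n^{-s}W_n(\Phi_n)$. Then $Z_n\xrightarrow{\mathcal D}Z$ by (C.1) and Lemma B.2. Since $\nu_n=o(n^s)$, integrating the expansion in Lemma B.1 along segments from $\theta_0$ gives
$$\sup_\Theta\big|n^{d/2-s}L_n(\theta)-Z_n^\top\{\mu(\theta)-\mu(\theta_0)\}\big|=o_p(1).$$
If $s=d/2$, then $\bar U_{R_n}\to\bar U$ uniformly. If $s>d/2$, then (B.2) gives
$$\sup_\Theta\bar U_{R_n}\le C\Big(1+\int_1^{\rho n}h^{s-1-d}dh\Big)=o(n^{s-d/2}).$$
In both cases, (B.1) and the definition of $\widehat\theta_n$ imply
$$\mathcal U_{Z_n}(\widehat\theta_n)-\min_\Theta\mathcal U_{Z_n}=o_p(1).$$

The left side is a continuous function of the tight sequence $(Z_n,\widehat\theta_n)$. For every subsequential limit $(Z,\theta^*)$, the point $\theta^*$ therefore minimizes $\mathcal U_Z$ almost surely. The interior point $\theta_0$ can be a minimizer only if $\nabla\mathcal U_Z(\theta_0)=-2MZ$ vanishes. This has probability zero when $M\Gamma M^\top\ne0$, which proves (i).

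The function $\Psi(z)=\min_\Theta\mathcal U_z$ is concave and Lipschitz, so it is differentiable almost everywhere. For each minimizer $\theta$ of $\mathcal U_z$, the vector $-2\mu(\theta)$ is a supergradient of $\Psi$ at $z$. At a point of differentiability, all minimizers thus satisfy $\mu(\theta)=\mu^*(z):=-\nabla\Psi(z)/2$. If $\Gamma$ is nonsingular, then $Z$ has a positive density, and the convergence in (ii) follows from (i).

Suppose that $\mu^*$ equals a constant $y$ almost everywhere. Then $\Psi(z)=\Psi(0)-2z^\top y$. The inequality $\Psi(z)\le\mathcal U_z(\theta)$ for all $z$ forces $\mu(\theta)=y$ for every $\theta$. This completes (ii).

In (iii), $\mu$ is a positive multiple of $\kappa_{11}$. The limit maximizes it when $Z>0$ and minimizes it when $Z<0$. □

### C.3 Proof of Theorem 5.1

Put $Z_n=W_n(\Phi_n)/a_n$. By (C.1) and Lemma B.2, $(Z_n,Y_n(\theta_0))$ converges, in distribution and in covariance, to a centered normal vector $(Z,Y)$. The covariance matrix of $Z$ is a positive multiple of $\Gamma$.

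Let $\Lambda=\lim\Lambda_n$, which is $I$ if $s<0$ and $P$ otherwise. Since $\Lambda_nM=M/a_n$,
$$\xi_n:=\Lambda_nV_{n,R_n}=MZ_n+\Lambda_nY_n(\theta_0)\ \xrightarrow{\mathcal D}\ \xi:=MZ+\Lambda Y.$$
Hence $\Omega$ exists and equals $\operatorname{Var}\xi$.

We first treat the estimated covariance matrix. Define $\Lambda_n(\theta)$ by using $M(\theta)$ in place of $M$. Because $M$ has full column rank, $\Lambda_n(\theta_n)\to\Lambda$ whenever $\theta_n\to\theta_0$. When $\theta_n$ is the true parameter, Lemma B.1 gives the same decomposition of the score, with leading term $M(\theta_n)W_n(\Phi_n)$.

By Assumption 5.1(i), the truncation and replacement errors in the proof of Lemma B.2 are uniform in $\theta_n$. The remaining covariances are finite sums of expressions that are multilinear in the kernels (B.5), the coefficients of the linear statistics, and the cumulant measures of order at most four. Uniformly in $n$, each expression is bounded by a constant times the product of the corresponding supremum and reduced total variation norms. All these arguments converge in those norms as $\theta_n\to\theta_0$.

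Consequently $\Lambda_n(\theta_n)S_n(\theta_n)\Lambda_n(\theta_n)\to\Omega$ along every sequence $\theta_n\to\theta_0$. With $\widehat\Lambda_n=\Lambda_n(\widehat\theta_n)$, consistency gives
$$\widehat\Lambda_nS_n(\widehat\theta_n)\widehat\Lambda_n=\Omega+o_p(1). \tag{C.4}$$

Next put $\epsilon_n=\widehat\theta_n-\theta_0$, which is $O_p(a_nn^{-d/2})$. Expand $f(\theta_0)$ about $\widehat\theta_n$. By (B.2) and dominated convergence,
$$\tfrac12\nabla\bar U_{R_n}(\widehat\theta_n)=B_{R_n}(\widehat\theta_n)\epsilon_n-\tfrac12\langle\nabla f,\epsilon_n^\top\nabla^2f\,\epsilon_n\rangle+o_p(\|\epsilon_n\|^2).$$
By Lemma B.1,
$$n^{d/2}\nabla L_n(\widehat\theta_n)=a_nM(\widehat\theta_n)Z_n+Y_n(\theta_0)+o_p(1).$$
Insert both expansions into (C.2) and multiply by $n^{d/2}\widehat\Lambda_n$. Since $\widehat\Lambda_nM(\widehat\theta_n)=M(\widehat\theta_n)/a_n$ exactly, the vector $w_n=n^{d/2}\widehat\Lambda_nB_{R_n}(\widehat\theta_n)\epsilon_n$ satisfies
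$$w_n=\xi_n+o_p(1)+O_p(a_n^2n^{-d/2}).$$
By (C.4), $T_n=w_n^\top\{\Omega^{-1}+o_p(1)\}w_n$. If $s<d/4$, then $a_n^2n^{-d/2}\to0$, which proves (i).

For $s>0$, equation (C.3) gives $\epsilon_n=n^{s-d/2}\{B^{-1}MZ_n+o_p(1)\}$. The same calculation then yields
$$w_n=\xi_n+o_p(1)+n^{2s-d/2}\{Pq(Z_n)+o_p(1)\}.$$
If $Pq\not\equiv0$, its zero set is Lebesgue null, so $Pq(Z)\ne0$ almost surely. For $s>d/4$ we obtain $\|w_n\|\to\infty$ in probability, which proves (iii).

For $s=d/4$, the limit of $T_n$ is $\{\xi+Pq(Z)\}^\top\Omega^{-1}\{\xi+Pq(Z)\}$. Third moments of a centered normal vector vanish, so its mean is $p+\mathbb E\|\Omega^{-1/2}Pq(Z)\|^2>p$. This proves (ii). □

## Appendix D. Technical lemmas

The first lemma shows that dividing by the usual intensity estimates never removes the large-distance noise.

**Lemma D.1.** *We have $0<\|\Phi\|_D<\infty$ in version (Q) if $s>0$, and in version (K) if $s\ge0$.*

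*Proof.* Finiteness follows from Lemma A.1(b). In version (Q), $\int_D\Phi=\rho^s/s>0$. For version (K), we exhibit a set of positive measure on which $\Phi\ne0$.

*Translation correction.* We have $b_t(u,u')>1$ whenever $u\ne u'$. Hence $\psi_t>1$ on $D_{\ominus\rho}$ for every $t\le\rho$, and $\Phi>0$ there.

*Ripley's correction.* Here $\psi^{(1)}_t\equiv1$, and $\psi_t^{(2)}\ge1$ on $D_{\ominus\rho}$. Let $u$ be at distance $\varepsilon\in(\rho,2\rho)$ from $\partial D$. Such points form a set of positive measure because $\rho<r_D$. Let $y$ be the unit vector from $u$ toward a nearest boundary point.

For $\varepsilon/2<r<t$, the sphere with center $u+ry$ passing through $u$ contains the point $u+2ry\notin D$. Thus $b_t(u',u)>1$ for all $u'$ near $u+ry$. It follows that $\psi^{(2)}_t(u)>1$ for $t>\varepsilon/2$, and $\Phi(u)>0$.

*Minus sampling.* Let $u$ be at a small distance $\varepsilon$ from $\partial D$. For $t<\varepsilon/2$, we have $|\psi_t(u)-1|\le Ct$. For $t\ge\varepsilon$, we have $\psi_t^{(1)}(u)=0$. In that case $\mathbb B(u,t)\cap D_{\ominus t}$ lies between heights $t$ and $t+\varepsilon$ above a supporting hyperplane at a nearest boundary point, so its volume is at most $C\varepsilon t^{d-1}$. Since $\psi_t$ is bounded, it follows that $\psi_t(u)\le C\varepsilon/t$ for all $t\ge\varepsilon/2$. Hence
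$$\Phi(u)\le C\varepsilon^{s+1}+C\varepsilon\int_{\varepsilon/2}^\rho t^{s-2}dt-\int_{\varepsilon/2}^\rho t^{s-1}dt.$$
As $\varepsilon\to0$, the right side tends to $-\rho^s/s$ if $s>0$, and to $-\infty$ if $s=0$. Thus $\Phi<0$ near the boundary. □

The second lemma verifies the nonsingularity conditions in Assumption 5.1(ii).

**Lemma D.2.** *Let $X$ be a Cox process with all $g_{ij}>0$. Then $\Gamma$ is nonsingular. In version (Q) with $s<d/2$, so is $\Omega$.*

*Proof.* Conditioning on the driving intensities gives $\operatorname{Var}\{u^\top W_n(1)\}\ge\sum_iu_i^2/\lambda_i$. Hence $\Gamma$ is nonsingular.

By the proof of Lemma B.2, $u^\top\Omega u$ is the limit, first in $n$ and then in $T$, of the variance of
$$n^{-d/2}\sum_{i,j}\iint\mathbf 1_{D_n}(x)\,a_{ij}^T(y-x)\,N_i(dx)N_j(dy)$$
plus a linear statistic. Here $a^T_{ij}$ is (B.5) multiplied on the left by $u^\top\Lambda$.

Given the driving intensities, the process is Poisson. The variance of a Poisson pair sum plus a linear statistic is at least twice the squared $L^2$ norm of the symmetrized pair kernel (Last and Penrose, 2017, Chapter 12). Taking expectations and limits, and applying Fatou's lemma, we obtain
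$$u^\top\Omega u\ge2\sum_{i,j}\lambda_i\lambda_j\int\Big\{\int_{\max(r_0,\|z\|)}^\infty\frac{u^\top\Lambda J_{ij}(h)}{Q_{ij}(h)}\,dh\Big\}^2g_{ij}(z)\,dz.$$

Suppose that $u^\top\Omega u=0$. Differentiating the inner integrals shows that $(\Lambda u)^\top\nabla f_{ij}(h)=0$ for all $i,j$ and almost every $h>r_0$. Since $B$ is invertible, $\Lambda u=0$. Thus $u$ lies in the range of $M$, and $u^\top\xi=u^\top MZ$ vanishes almost surely. As $Z$ is nondegenerate, $M^\top u=0$, and so $u=0$. □
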